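# NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY OF DECONVOLUTING KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stefanski and Carroll gave a bandwidth condition under which the deconvoluting kernel estimator of a continuous bounded density is pointwise consistent. It applies to any error density whose characteristic function has no zeros. In the same generality, we replace it by a condition that is necessary and sufficient for mean-square consistency at all continuous bounded densities. For kernels with a unimodal, compactly supported Fourier transform, we then give explicit criteria for weak and strong consistency, both at a point and uniformly on a compact interval. These criteria are sufficient under a mild tail condition on the density of the observations. They are necessary for symmetric errors, and under a weaker phase condition, wherever that density is positive, provided that sample size times bandwidth tends to infinity. No rate or regularity of decay is imposed on the error characteristic function.

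Key Words and Phrases: Amalgam norm, Deconvolution, Kernel, Law of the iterated logarithm, Random Fourier series, Strong consistency.

AMS *subject classifications.* Primary 62G07; secondary 62G20, 60F15.

Abbreviated title: Consistency in Deconvolution.

## 1. INTRODUCTION

### 1.1 The consistency problem

We observe independent copies $X_1,\dots,X_n$ of $X=U+Z$. Here $U$ has an unknown density $g$, and the measurement error $Z$ is independent of $U$ with a known density $h$. Write $f=g*h$, and $\phi_q(t)=\int e^{its}q(s)ds$ for any integrable $q$. Stefanski and Carroll (1990) estimated $g$ by deconvolving a kernel estimator of $f$ with kernel $K$ and bandwidth $\lambda$. Their Theorem 2.1 states that, for continuous bounded $g$ and nonvanishing $\phi_h$, the estimator is consistent at each point if $\lambda\to0$ and

$$(n\lambda)^{-1}\int\phi_K^2(t)\,|\phi_h(t/\lambda)|^{-2}dt\to0. \tag{1.1}$$

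That theorem assumes nothing about how $\phi_h$ decays. Our aim is to keep this feature and find the exact conditions.

Much later work takes $\phi_h$ to decay at a given polynomial or exponential rate. Optimal rates are then known (Carroll and Hall, 1988; Fan, 1991a; Butucea and Tsybakov, 2008; Lounici and Nickl, 2011). So are limit laws at a point (Fan, 1991b; van Es and Uh, 2004, 2005) and for the maximal deviation (Bissantz et al., 2007; van Es and Gugushvili, 2008). Consistent modifications of the estimator were given by Devroye (1989) and Liu and Taylor (1989), and Belomestny and Goldenshluger (2021) obtained rates when $\phi_h$ has zeros. For general $h$, the best variance bound we know takes the smaller of the squared $L^2$ and $L^1$ norms of $\phi_K(\lambda t)/\phi_h(t)$ (Butucea and Comte, 2009; Comte and Lacour, 2013). For error-free data, necessary and sufficient conditions are due to Deheuvels (1974) and Devroye (1983). We know of no counterpart for general measurement error.

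Theorem 2.1 below gives the exact condition for mean-square consistency at all continuous bounded $g$, under no hypothesis beyond those of Stefanski and Carroll. The remaining theorems give explicit criteria, under the conditions (F), (K) and (S) of Section 1.2. Suppose these hold and $n\lambda\to\infty$. Then consistency, wherever $f>0$, is decided by the integrals $a_j$ of $|\phi_K(\lambda t)/\phi_h(t)|$ over unit intervals.

- Weak consistency at a point holds exactly when $\sum a_j^2=o(n)$ (Section 2).
- Strong consistency holds exactly when a series formed from these sums converges (Section 3).
- Uniform consistency is decided by a random Fourier series with coefficients $a_j$ (Section 4).

Section 5 gives a symmetric unimodal error density for which both earlier bounds require $n\lambda^8\to\infty$, while the exact condition is $n\lambda^7\to\infty$.

Several ideas are borrowed. The quantity $(\sum a_j^2)^{1/2}$ is an amalgam norm (Holland, 1975). Our lower bounds adapt Wiener's argument for functions with nonnegative Fourier transform, which Fournier (1997) connected with this norm. The series criterion has the form of the strong law of Prokhorov (1959). For error-free data, the law of the iterated logarithm was proved by Hall (1981), and uniformity in the bandwidth by Einmahl and Mason (2005). For random Fourier series see Marcus and Pisier (1981). The probability inequalities we use are stated in the Appendix as (A.1)–(A.6).

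### 1.2 The estimator

Throughout, $g$ is continuous and bounded, so that $f$ is continuous, and $\phi_h$ has no real zeros. The kernel $K$ is even and integrable with $\int K=1$, and

$$m_\lambda(t)=\phi_K(\lambda t)/\phi_h(t)$$

is integrable for each $\lambda>0$. The bandwidths $\lambda=\lambda_n$ are nonrandom and tend to zero. They need not be monotone. The estimator is

$$\hat g(x)=n^{-1}\sum_{j=1}^nL_\lambda(X_j-x),\qquad L_\lambda(s)=(2\pi)^{-1}\int e^{its}m_\lambda(t)dt. \tag{1.2}$$

Its mean is $\int K(v)g(x+\lambda v)dv$. This is bounded in $x$ and $\lambda$, and tends to $g(x)$ uniformly on compact sets. Consistency is therefore a question about

$$S_n(\lambda,x)=n[\hat g(x)-E\{\hat g(x)\}].$$

For $j=0,1,\dots$ define

$$a_j(\lambda)=\int_j^{j+1}|m_\lambda|,\qquad W(\lambda)=\sum_ja_j^2,\qquad A(\lambda)=\sum_ja_j,\qquad V(\lambda)=\int_0^\infty|m_\lambda|^2. \tag{1.3}$$

Condition (1.1) says that $V(\lambda_n)/n\to0$. Clearly $W\le\min(V,A^2)$.

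The following conditions are assumed only where they are named.

**(F)** $\sum_{i\in\mathbb Z}\sup_{i\le s\le i+1}f(s)<\infty$.

**(K)** $\phi_K$ vanishes off $[-1,1]$ and is nonincreasing on $[0,1]$.

**(S)** For some real $\alpha,t_0$ and some $\kappa>0$, $\ \mathrm{Re}\{e^{i\alpha}\phi_h(t)\}\ge\kappa|\phi_h(t)|$ for all $t\ge t_0$.

Convolution with a density at most doubles the sum in (F). Hence (F) holds if either $g$ or $h$ has a bounded, unimodal, integrable majorant. After rescaling, (K) covers the kernels proportional to $\{\sin(t)/t\}^{2k}$ that Stefanski and Carroll suggest. Every even $h$ satisfies (S), because $\phi_h$ is then positive. So does every $h$ for which $t^\beta\phi_h(t)$ has a nonzero limit as $t\to\infty$, such as a gamma density.

The letters $c,C$ denote positive constants that do not depend on the sample size or the bandwidth. Under (K) at most $\lceil1/\lambda\rceil$ of the $a_j$ are nonzero. Since $|\phi_h|\le1$, we have for $\lambda\le1/2$

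$$\sup|L_\lambda|\le A,\qquad A\ge c/\lambda,\qquad A^2\le2W/\lambda,\qquad A\le CW. \tag{1.4}$$

The last inequality follows from the preceding two. In particular $W\to\infty$ as $\lambda\to0$.

## 2. ASYMPTOTIC RESULTS

We begin with arbitrary errors. Put

$$\psi_n(u)=n^{-1}E\{L_{\lambda_n}^2(u+Z)\}.$$

By Parseval's identity, (1.1) is the statement that $\int\psi_n\to0$.

**THEOREM 2.1.** The following are equivalent.

(a) $\hat g(x)\to g(x)$ in mean square for every $x$ and every continuous bounded density $g$.

(b) The functions $\psi_n$ satisfy

$$\int_{-R}^R\psi_n\to0\ \text{ for each }R,\qquad\text{and}\qquad\lim_{b\to\infty}\limsup_{n\to\infty}\int(\psi_n-b)^+=0. \tag{2.1}$$

If $\phi_K$ vanishes off $[-1,1]$ and $n\lambda_n\to\infty$, both are equivalent to

(c) $\hat g(x)\to g(x)$ in probability for every $x$ and every continuous bounded density $g$.

PROOF. We have $Var\{\hat g(x)\}=\int\psi_n(u-x)g(u)du+O(1/n)$. By translation, (a) says that

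$$\int\psi_ng\to0\quad\text{for every continuous bounded density }g. \tag{2.2}$$

We show that (2.1) and (2.2) are equivalent for any nonnegative, locally integrable functions $\psi_n$. For all $b$ and $R$,

$$\int\psi_ng\le(\sup g)\Big\{\int_{-R}^R\psi_n+\int(\psi_n-b)^+\Big\}+b\int_{|u|>R}g.$$

Letting $n$, then $R$, then $b$ tend to infinity shows that (2.1) implies (2.2).

Conversely, assume (2.2). A strictly positive $g$ gives the first part of (2.1). Suppose that the second limit in (2.1) exceeds some $2\epsilon>0$. Then there are $n_1<n_2<\cdots$ with

$$\int(\psi_{n_k}-2^k)^+>2\epsilon,\qquad\int_{-k}^k\psi_{n_k}<\epsilon.$$

So $\{u:|u|>k,\ \psi_{n_k}(u)>2^k\}$ contains a compact set $B_k$ with $\epsilon/2\le\int_{B_k}\psi_{n_k}\le\epsilon$. The measure of $B_k$ is at most $\epsilon2^{-k}$. Take continuous $g_k$ with $0\le g_k\le1$, equal to one on $B_k$ and zero on $[-k,k]$, and with $\int g_k\le\epsilon2^{1-k}$. Then $\sup_kg_k$ is continuous, bounded and integrable. After normalization it violates (2.2). Thus (a) and (b) are equivalent.

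Clearly (a) implies (c). Assume (c) and the two extra hypotheses. Let $\chi_n$ be the characteristic function of $Y_n=L_{\lambda_n}(X)/n$. Then $\chi_n^n(t)\to e^{itg(0)}$ uniformly on $[-1,1]$. Taking continuous logarithms gives $n\{\chi_n(t)-1\}\to itg(0)$ uniformly there. Integrating the real part over $[0,1]$ gives $nE(1-Y_n^{-1}\sin Y_n)\to0$, and hence $nE\min(Y_n^2,1)\to0$. This means that

$$\tilde\psi_n(u)=n^{-1}E\min\{L_{\lambda_n}^2(u+Z),n^2\}$$

satisfies (2.2), and therefore (2.1).

Choose $R$ with $P(|Z|\le R)\ge1/2$. By the second part of (2.1), for large $n$ and all $y$,

$$\int_y^{y+1}\min(L_{\lambda_n}^2,n^2)\le2n\int_{y-R}^{y+1+R}\tilde\psi_n\le Cn.$$

Let $H=\max|L_{\lambda_n}|$. Bernstein's inequality for band-limited functions gives $|L_{\lambda_n}'|\le H/\lambda_n$. So $|L_{\lambda_n}|\ge H/2$ on an interval of length $\lambda_n$, and

$$\min(H^2/4,n^2)\le Cn/\lambda_n=o(n^2).$$

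Hence $H\le n$ and $\tilde\psi_n=\psi_n$ for large $n$, which proves (b). ••

To make the criterion explicit, we compare the size of $L_\lambda$ on short intervals with $W(\lambda)$. For $0<\rho\le1$, let $w$ be the convolution square of an even, nonnegative, infinitely differentiable function supported in $[-\rho/2,\rho/2]$, scaled so that $w(0)=1$. Then $0\le w\le1$, and $w$ vanishes off $[-\rho,\rho]$. Also $\phi_w$ is nonnegative, rapidly decreasing, and positive on $[-1,1]$.

**LEMMA 2.1.** (i) Assume (F). Let $m$ be integrable with $m(-t)=\overline{m(t)}$, and put $L(s)=(2\pi)^{-1}\int e^{its}m(t)dt$. Then, with $C$ independent of $m$ and $x$,

$$E\{L^2(X-x)\}\le C\sum_{j\ge0}\Big(\int_j^{j+1}|m|\Big)^2. \tag{2.3}$$

(ii) Assume (K) and (S), fix $\rho$, and let $c_j=\int w(s)L_\lambda(s)e^{-ijs}ds$. There are $e_j\ge0$ such that

$$a_j\le C|c_j|+e_j\quad(j\ge0),\qquad\sum_{j\ge0}e_j=o(W^{1/2})\ \text{ as }\lambda\to0. \tag{2.4}$$

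PROOF. (i) Let $v$ be a multiple of $s^{-2}\sin^2(s/2)$ with $v\ge1$ on $[0,1]$. Its Fourier transform is bounded and vanishes off $[-1,1]$. So for every $y$,

$$\int_y^{y+1}L^2\le\int L^2(s)v(s-y)ds\le C\iint_{|t-t'|\le1}|m(t)m(t')|\,dt\,dt'\le C\sum_{j\ge0}\Big(\int_j^{j+1}|m|\Big)^2.$$

Take $y=i-x$, multiply by the supremum of $f$ on $[i,i+1]$, and sum over $i$.

(ii) We have $2\pi c_j=\int m_\lambda(t)\phi_w(t-j)dt$. By (K) and (S), $\mathrm{Re}\{e^{-i\alpha}m_\lambda(t)\}\ge\kappa|m_\lambda(t)|$ for $t\ge t_0$. Therefore

$$2\pi|c_j|\ge\kappa\int|m_\lambda(t)|\phi_w(t-j)dt-2\int_{t<t_0}|m_\lambda(t)|\phi_w(t-j)dt.$$

The first integral is at least $ca_j$. This gives the inequality in (2.4), with $e_j$ a constant multiple of the second integral.

For $t<t_0$ we have $\sum_{j\ge0}\phi_w(t-j)\le C/(1+t^2)$. Since $|m_\lambda|$ is even, for every integer $J\ge1$,

$$\sum_je_j\le C\sum_j\frac{a_j}{1+j^2}\le C\int_0^J|\phi_h|^{-1}+CJ^{-3/2}W^{1/2}.$$

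As $W\to\infty$ and $J$ is arbitrary, (2.4) follows. ••

**THEOREM 2.2.** (i) Under (F), $Var\{\hat g(x)\}\le CW(\lambda)/n$ for all $x$. Hence $\hat g(x)\to g(x)$ in mean square if

$$\frac{W(\lambda_n)}n=\frac1n\sum_{j\ge0}\Big(\int_j^{j+1}\Big|\frac{\phi_K(\lambda_nt)}{\phi_h(t)}\Big|dt\Big)^2\to0. \tag{2.5}$$

(ii) Assume (K), (S) and $f(x)>0$. For small $\lambda$, $Var\{\hat g(x)\}\ge cW(\lambda)/n$. Moreover, the distribution function of $[\hat g(x)-E\{\hat g(x)\}]/[Var\{\hat g(x)\}]^{1/2}$ is uniformly within $C(n\lambda)^{-1/2}$ of the standard normal one. If $n\lambda_n\to\infty$, then (2.5) is necessary for $\hat g(x)\to g(x)$ in probability.

PROOF. Part (i) is (2.3) with $m=m_\lambda$.

For (ii), choose $\rho$ so that $f\ge c$ on $[x-\rho,x+\rho]$. Bessel's inequality on $[-\pi,\pi]$ and (2.4) give

$$E\{L_\lambda^2(X-x)\}\ge c\int w^2L_\lambda^2\ge c\sum_{j\ge0}|c_j|^2\ge cW$$

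for small $\lambda$. The mean of $L_\lambda(X-x)$ is bounded, so its variance $\sigma^2(\lambda)$ satisfies

$$\sigma^2(\lambda)\ge cW(\lambda). \tag{2.6}$$

By the Berry–Esseen theorem and (1.4), the error of the normal approximation is at most $CA/(\sigma n^{1/2})\le C(n\lambda)^{-1/2}$. When this tends to zero, convergence in probability forces $\sigma^2(\lambda_n)/n\to0$. Then (2.6) gives (2.5). ••

One consequence is an all-or-nothing law. Suppose that $h$ is even with a bounded, unimodal, integrable majorant, that (K) holds, and that $n\lambda_n\to\infty$. Then consistency for one $g$ at one point where $f>0$ implies consistency for every $g$ at every point.

The variance bound in (ii) also applies to any bounded statistic $\tilde g$ that has the same mean as $\hat g(x)$ for every $g$. This is the usual bounded-completeness argument (see Mattner, 1993). Let $T$ be the average of $\tilde g-\hat g(x)$ over permutations of the sample. By polarization, $T$ has mean zero even when the $U_j$ have different continuous bounded densities. Letting these concentrate gives $E\{T(u_1+Z_1,\dots,u_n+Z_n)\}=0$ for all $u_1,\dots,u_n$. Since $\phi_h$ has no zeros, Wiener's Tauberian theorem gives $T=0$ almost everywhere. Jensen's inequality then gives $Var(\tilde g)\ge Var\{\hat g(x)\}$.

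## 3. ALMOST SURE CONVERGENCE

Put $\omega_k=\max\{W(\lambda_n)/n:2^k\le n<2^{k+1}\}$. The criterion for strong consistency is

$$\sum_k\exp(-\epsilon/\omega_k)<\infty\quad\text{for every }\epsilon>0. \tag{3.1}$$

It holds if $W(\lambda_n)\log\log(n)/n\to0$, and is equivalent to this when $W(\lambda_n)/n$ is nonincreasing.

We need a maximal inequality over sample sizes and bandwidths. Set $L_\lambda$, $S_n$, $W$ and $A$ equal to zero at $\lambda=\infty$.

**LEMMA 3.1.** Assume (F) and (K). Let $0<\mu\le1/2$, $\mu\le\nu\le\infty$ and $u\ge1$. With probability at least $1-9e^{-u}$,

$$\max_{n\le N}\sup_{\mu\le\lambda\le\nu}|S_n(\lambda,x)-S_n(\nu,x)|\le C\big([Nu\{W(\mu)-W(\nu)\}]^{1/2}+uA(\mu)\big).$$

PROOF. By (K), $|m_\lambda-m_{\lambda'}|=|m_\lambda|-|m_{\lambda'}|$ for $\lambda<\lambda'$. Also $(a-a')^2\le a^2-a'^2$ when $a\ge a'\ge0$. Hence (2.3) and (1.2) give

$$\begin{aligned}E\{L_\lambda(X-x)-L_{\lambda'}(X-x)\}^2&\le C|W(\lambda)-W(\lambda')|,\\ \sup|L_\lambda-L_{\lambda'}|&\le|A(\lambda)-A(\lambda')|.\end{aligned} \tag{3.2}$$

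By (A.1), the chaining bound (A.3) applies to $S_N(\cdot,x)$. We take $d_1=2|A(\lambda)-A(\lambda')|$, and for the Gaussian process a Brownian motion at the times $CNW(\lambda)$. Thus

$$E\sup_{\mu\le\lambda\le\nu}|S_N(\lambda,x)-S_N(\nu,x)|\le C\big([N\{W(\mu)-W(\nu)\}]^{1/2}+A(\mu)\big).$$

The lemma now follows from (A.4) and (3.2). ••

**THEOREM 3.1.** Assume (K).

(i) Under (F), condition (3.1) implies that $\sup_{\lambda\ge\lambda_n}|S_n(\lambda,x)|/n\to0$ almost surely for each $x$. Hence $\hat g(x)\to g(x)$ almost surely. The same holds for any data-dependent bandwidths $\hat\lambda_n\ge\lambda_n$ that tend to zero almost surely.

(ii) Assume (S), $f(x)>0$ and $n\lambda_n\to\infty$. If $\hat g(x)\to g(x)$ almost surely, then (3.1) holds.

PROOF. (i) Let $N=2^{k+1}$, and let $\mu$ be the smallest $\lambda_n$ with $2^k\le n<N$. Then $W(\mu)\le N\omega_k$, and $A(\mu)\le CN\omega_k$ by (1.4). Apply Lemma 3.1 with $\nu=\infty$ and $u=\epsilon/\omega_k$, which exceeds one for large $k$. The resulting bound is $C(\epsilon^{1/2}+\epsilon)N$, and the exceptional probabilities are summable by (3.1). Since $\epsilon$ is arbitrary, the Borel–Cantelli lemma proves (i).

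(ii) Let $n_k$ attain the maximum that defines $\omega_k$. Write $S_{n_k}(\lambda_{n_k},x)=S_k'+S_k''$, where $S_k'$ contains the terms with index at most $2^{k-1}$. By (2.6), the variance $B_k^2$ of $S_k''$ is at least $cn_kW(\lambda_{n_k})$. By the proof of Theorem 2.2, consistency gives $B_k=o(n_k)$. By (1.4), the summands are bounded by $CW(\lambda_{n_k})$. So for small fixed $\epsilon$ and large $k$, (A.2) applies with $t=\epsilon n_k$ and gives

$$\min_\pm P(\pm S_k''>\epsilon n_k)\ge\exp(-C\epsilon^2/\omega_k).$$

Whatever the sign of $S_k'$, this is a lower bound for the conditional probability of

$$E_k=\{|S_k'+S_k''|>\epsilon n_k\}$$

given the first $2^{k-1}$ observations. Those observations determine $E_{k-2},E_{k-4},\dots$. Almost surely only finitely many $E_k$ occur. Lévy's conditional Borel–Cantelli lemma, applied to even and odd $k$ separately, gives $\sum_k\exp(-C\epsilon^2/\omega_k)<\infty$. This holds for all small $\epsilon$, which proves (3.1). ••

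The same estimates give the exact size of the almost sure fluctuations.

**THEOREM 3.2.** Assume (F), (K), (S) and $f(x)>0$. Suppose that $n\lambda_n/\log\log(n)\to\infty$, and that $W(\lambda_n)\le CW(\lambda_{n'})$ whenever $n/2\le n'\le2n$. Then, for either sign,

$$\limsup_{n\to\infty}\ \pm\frac{\hat g(x)-E\{\hat g(x)\}}{[2\,Var\{\hat g(x)\}\log\log(n)]^{1/2}}=1\quad\text{almost surely.}$$

PROOF. By Theorem 2.2, $cW\le\sigma^2\le CW$ for small bandwidths.

*Upper bound.* Fix $0<\eta<1$ and put $N_k=\lfloor(1+\eta)^k\rfloor$. Let $[\mu,\nu]$ be the smallest interval containing the bandwidths $\lambda_n$ with $N_{k-1}<n\le N_k$. On this interval $W$ is continuous, nonincreasing and at least $cW(\mu)$. Divide it into at most $\lceil\eta^{-2}\rceil$ pieces, on each of which $W$ varies by at most $\eta^2W(\mu)$. By (3.2), $\sigma$ varies on each piece by at most $C\eta W(\mu)^{1/2}$. By (1.4),

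$$A(\mu)\log k=o\big[\{N_kW(\mu)\log k\}^{1/2}\big]. \tag{3.3}$$

Apply Lemma 3.1 on each piece with $u=2\log k$, and (A.1) at each endpoint with $u=(1+\eta)\log k$. The exceptional probabilities are summable. So almost surely, for large $k$,

$$|S_n(\lambda_n,x)|\le(1+C\eta)\,\sigma(\lambda_n)(2N_k\log k)^{1/2},\qquad N_{k-1}<n\le N_k.$$

Letting $\eta\to0$ shows that the limit superior is at most one.

*Lower bound.* Let $n_k=q^k$ for a large integer $q$, and put $\sigma_k=\sigma(\lambda_{n_k})$. Split $S_{n_k}(\lambda_{n_k},x)=S_k'+S_k''$ after index $n_{k-1}$. As in (3.3), the summands are uniformly $o\{\sigma_k(n_k/\log k)^{1/2}\}$. By (A.1), almost surely $|S_k'|\le2\sigma_k(2n_{k-1}\log k)^{1/2}$ for large $k$.

The events

$$\pm S_k''>(1-\eta)\sigma_k\{2(n_k-n_{k-1})\log k\}^{1/2}$$

are independent. By (A.2) they have probability at least $1/k$ for large $k$, so infinitely many occur. Let $\eta\to0$ and $q\to\infty$. ••

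## 4. UNIFORM CONVERGENCE

Let $\xi_j,\xi_j'$ be independent standard normal variables, and define

$$G_\lambda(x)=\sum_{j\ge0}a_j(\lambda)(\xi_j\cos jx+\xi_j'\sin jx),\qquad\Gamma(\lambda)=E\sup_x|G_\lambda(x)|.$$

By the Dudley–Fernique theorem (Marcus and Pisier, 1981), $\Gamma$ is within constant factors of

$$W^{1/2}+\int_0^\infty[\log\{1/p(\epsilon)\}]^{1/2}d\epsilon,$$

where $p(\epsilon)$ is the proportion of $x\in[0,2\pi]$ with $\sum a_j^2\sin^2(jx/2)\le\epsilon^2$. We need only the following simpler bounds, valid under (K) for $\lambda\le1/2$:

$$c\max\{W,\ A^2\lambda\log(1/\lambda)\}\le\Gamma^2\le C\min\{A^2,\ W\log(1/\lambda)\}. \tag{4.1}$$

The first upper bound is the triangle inequality. The second holds because $\sup|G_\lambda|$ is at most twice the maximum over a grid of $C/\lambda$ points. The first lower bound comes from a single point.

For the second lower bound, let $M=\lceil1/\lambda\rceil$ and note that

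$$2\Gamma\ge E\max_{0\le l<M}\Big|\sum_{j=0}^{M-1}a_j(\xi_j-i\xi_j')e^{2\pi ijl/M}\Big|.$$

The right side is convex in $(a_j)$ and invariant under cyclic shifts. So it does not increase when every $a_j$ is replaced by $A/M$. It is then the expected largest modulus of $M$ independent complex normal variables of variance $2A^2/M$, which gives the bound.

Combining (4.1) with (1.4), we get

$$\Gamma^2\ge cA\log(1/\lambda)\ge c\lambda^{-1}\log(1/\lambda). \tag{4.2}$$

**THEOREM 4.1.** Assume (K). Let $I$ be a compact interval of positive length, and put $\Delta_n(\lambda)=\sup_{x\in I}|S_n(\lambda,x)|/n$.

(i) Under (F), $E\Delta_n\le C(\Gamma n^{-1/2}+\Gamma^2n^{-1})$ for $\lambda\le1/2$. If

$$\Gamma^2(\lambda_n)/n\to0, \tag{4.3}$$

then $\sup_I|\hat g-g|\to0$ in probability. If (3.1) also holds, the convergence is almost sure.

(ii) Assume (S), and that $f$ is positive somewhere in $I$. Then $E\Delta_n\ge c\min(1,\Gamma n^{-1/2})$ for all $n$ and all small $\lambda$. If $n\lambda_n\to\infty$, then (4.3) is necessary for $\sup_I|\hat g-g|\to0$ in probability, and (4.3) and (3.1) are both necessary for almost sure convergence.

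PROOF. (i) Fix $\mu\le1/2$ and regard $S_N$ as a process on $[\mu,\infty]\times I$. For $\lambda\ge\mu$ we have $|m_\lambda|\le|m_\mu|$. For $j\le t\le j+1$,

$$|e^{-itx}-e^{-itx'}|\le|e^{ijx}-e^{ijx'}|+|x-x'|.$$

By (2.3) and (3.2), the difference $L_\lambda(X-x)-L_{\lambda'}(X-x')$ therefore has second moment at most

$$C\big[E\{G_\mu(x)-G_\mu(x')\}^2+W(\mu)(x-x')^2+|W(\lambda)-W(\lambda')|\big].$$

The expression in brackets is the increment variance of $G_\mu(x)+W(\mu)^{1/2}\xi x+B\{W(\lambda)\}$. Here $\xi$ is standard normal, $B$ is a Brownian motion, and the three terms are independent. This Gaussian process has expected supremum at most $C\Gamma(\mu)$.

The same difference is bounded in absolute value by

$$d=A(\mu)\min(1,|x-x'|/\mu)+|A(\lambda)-A(\lambda')|.$$

The index set has $d$-diameter at most $2A(\mu)$. For $\epsilon\le2$ it is covered by $C/(\mu\epsilon^2)$ balls of radius $\epsilon A(\mu)$. So the entropy integral in (A.3) is at most $CA(\mu)\log(1/\mu)$, which is at most $C\Gamma^2(\mu)$ by (4.2). Now (A.1) and (A.3) give

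$$E\sup_{\lambda\ge\mu,\,x\in I}|S_N(\lambda,x)|\le C\{N^{1/2}\Gamma(\mu)+\Gamma^2(\mu)\}.$$

This proves the bound on $E\Delta_n$, and with it convergence in probability.

By (A.4), with probability at least $1-9e^{-u}$,

$$\max_{n\le N}\sup_{\lambda\ge\mu,\,x\in I}|S_n(\lambda,x)|\le C\big[N^{1/2}\Gamma(\mu)+\Gamma^2(\mu)+\{NuW(\mu)\}^{1/2}+uA(\mu)\big].$$

Choose $N$, $\mu$ and $u$ as in the proof of Theorem 3.1(i). Under (4.3) the first two terms are $o(N)$, and almost sure convergence follows as before.

(ii) By translation, we may suppose that $[-\rho,\rho]\subset I$ and that $f\ge q/(2\pi)$ on $[-2\rho,2\rho]$, where $\rho,q\in(0,1]$. Write $\|\cdot\|_\rho$ for the supremum over $|x|\le\rho$, and $\|\cdot\|$ for the supremum over all $x$. Choose an integer $M\in[4/\lambda,5/\lambda]$ and put $n_0=\lceil16q^{-1}M\log M\rceil$. Suppose first that $n\ge n_0$.

*Step 1: localizing the kernel.* Let $\varepsilon_k$ be independent random signs. Symmetrization (A.5) and the boundedness of $E\hat g$ give

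$$nE\Delta_n\ge\tfrac12E\Big\|\sum_{k\le n}\varepsilon_kL_\lambda(X_k-x)\Big\|_\rho-Cn^{1/2}.$$

Now $w(X_k-x)$ is the average of $e^{itX_k}e^{-itx}$ against the probability density $\phi_w(t)/(2\pi)$. The contraction principle (A.5), applied to the real and imaginary parts of $e^{itX_k}$, gives

$$E\Big\|\sum_k\varepsilon_k(wL_\lambda)(X_k-x)\Big\|_\rho\le2E\Big\|\sum_k\varepsilon_kL_\lambda(X_k-x)\Big\|_\rho.$$

*Step 2: passing to the circle.* On the left side, keep the $k$th term with probability $q/\{2\pi f(X_k)\}$ if $|X_k|\le2\rho$, and discard it otherwise. By contraction this does not increase the expectation.

Let $P$ be the $2\pi$-periodic extension of $wL_\lambda$ from $[-\pi,\pi]$. On $|x|\le\rho$, the thinned sum has the law of $\sum_k\varepsilon_k\delta_kP(\Theta_k-x)$. Here the $\Theta_k$ are uniform on the circle, the $\delta_k$ are Bernoulli with mean $q$, and all variables are independent. This process is stationary, and a bounded number of arcs of length $2\rho$ cover the circle. Hence

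$$nE\Delta_n\ge cE\Big\|\sum_{k\le n}\varepsilon_k\delta_kP(\Theta_k-x)\Big\|-Cn^{1/2}. \tag{4.4}$$

*Step 3: grouping.* Divide the circle into $M$ equal cells with centers $s_l=2\pi l/M$. Take the conditional expectation of the sum in (4.4) given the signs, the $\delta_k$ and the cells containing the $\Theta_k$. Then convolve in $x$ with the probability kernel whose Fourier coefficients are $(1-2|j|/M)^+$. Neither operation increases the expected norm. When $\Theta_k$ is in cell $l$, they replace $P(\Theta_k-x)$ by $Q(s_l-x)$, where

$$Q(s)=(2\pi)^{-1}\sum_{|j|<M/2}\beta_jc_je^{ijs},\qquad\beta_j=\Big(1-\frac{2|j|}M\Big)\frac{\sin(\pi j/M)}{\pi j/M}.$$

Here $\beta_0=1$ and $c_j$ is as in Lemma 2.1. Note that $|Q|\le A$, and that $\beta_j\ge1/4$ for $|j|\le M/4$.

By Chernoff's bound, with probability at least $1/2$ every cell contains at least $r=\lceil qn/(2M)\rceil$ points with $\delta_k=1$. Here $r\ge8\log M$. Discarding surplus points shows that the expectation in (4.4) is at least

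$$\tfrac12r^{1/2}E\Big\|\sum_{l=1}^MR_lQ(s_l-x)\Big\|, \tag{4.5}$$

where the $R_l$ are independent and each is $r^{-1/2}$ times a sum of $r$ random signs.

*Step 4: Gaussian comparison.* For large $r$ we have $P(|R_l|>t)\ge ce^{-Ct^2}$ when $0\le t<r^{1/2}$. This follows from (A.2) for $C\le t\le cr^{1/2}$, from monotonicity for smaller $t$, and from $P(R_l=r^{1/2})=2^{-r}$ for larger $t$.

So the comparison principle in (A.5) applies to the truncated normal variables $\xi_l1(|\xi_l|\le2r^{1/2})$ and a constant multiple of $R_l$. Removing the truncation costs at most $MAe^{-2r}\le W^{1/2}$. Thus

$$E\Big\|\sum_lR_lQ(s_l-x)\Big\|\ge cE\Big\|\sum_l\xi_lQ(s_l-x)\Big\|-CW^{1/2}. \tag{4.6}$$

The variables $\sum_l\xi_le^{ijs_l}$, $0\le j<M/2$, are independent normal with variance $M$. They are real for $j=0$ and circular complex otherwise. Hence $\sum_l\xi_lQ(s_l-x)$ has the law of a random Fourier series of the same form as $G_\lambda$. Its coefficients are at least $cM^{1/2}|c_j|$ for $0\le j\le M/4$, and this range includes every $j$ with $a_j\ne0$. By contraction and (2.4), its expected norm is at least

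$$cM^{1/2}\Big(\Gamma-2\sum_je_j\Big)\ge cM^{1/2}\Gamma$$

for small $\lambda$.

*Step 5: conclusion.* Since $M$ and $\Gamma$ tend to infinity and $W^{1/2}\le C\Gamma$, (4.4)–(4.6) give $E\Delta_n\ge c\Gamma n^{-1/2}$ for $n\ge n_0$. For fixed $\lambda$, $E\Delta_n$ is nonincreasing in $n$ by Jensen's inequality. So for $n<n_0$, (4.2) gives $E\Delta_n\ge c\Gamma n_0^{-1/2}\ge c$. This proves the lower bound.

Finally, suppose that $n\lambda_n\to\infty$ and $\Delta_n(\lambda_n)\to0$ in probability. Theorem 2.2 gives (2.5), so $\sup|L_{\lambda_n}|/n\to0$ by (1.4). Then (A.6) gives $E\Delta_n\to0$, and the lower bound yields (4.3). The necessity of (3.1) for almost sure convergence is Theorem 3.1(ii). ••

## 5. PARTICULAR ERROR MODELS

Write $\asymp$ for equality up to constant factors. Assume (K), and that $\phi_K(t)\asymp(1-t)^p$ on $[0,1]$ for some $p>0$. We consider the double-exponential, Cauchy and normal densities, together with

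$$h(z)=\tfrac12(1-|z|)^++\tfrac18(1+|z|)e^{-|z|}. \tag{5.1}$$

All four are even, bounded and unimodal, so (F) and (S) hold for every $g$. The orders of magnitude as $\lambda\to0$ are as follows.

| Error | $V$ | $A^2$ | $W$ | $\Gamma^2$ |
|---|---|---|---|---|
| Double exponential | $\lambda^{-5}$ | $\lambda^{-6}$ | $\lambda^{-5}$ | $W\log(1/\lambda)$ |
| Mixture (5.1) | $\lambda^{-8}$ | $\lambda^{-8}$ | $\lambda^{-7}$ | $W\log(1/\lambda)$ |
| Cauchy | $W$ | $W$ | $\lambda^{2p}e^{2/\lambda}$ | $W$ |
| Normal | $W/\lambda$ | $W$ | $\lambda^{4p+2}e^{1/\lambda^2}$ | $W$ |

The first row follows from $1/\phi_h(t)=1+t^2$. For (5.1),

$$\phi_h(t)=2t^{-2}\sin^2(t/2)+\tfrac12(1+t^2)^{-2},$$

so $\phi_h(2\pi l+\tau)\asymp l^{-2}(\tau^2+l^{-2})$ for $|\tau|\le\pi$ and $l\ge1$. Over this period, $1/\phi_h$ has integral of order $l^3$ and $1/\phi_h^2$ has integral of order $l^7$. Summing over $l$ gives the second row.

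In the last two rows, substitute $t=\lambda^{-1}-\tau$. A fixed fraction of $A$ comes from $0\le\tau\le1$, so $W\asymp A^2$. In every row, (4.1) then determines $\Gamma^2$.

For the mixture, (1.1) and the $L^1$ bound both require $n\lambda^8\to\infty$. Among bandwidths with $n\lambda\to\infty$, the exact conditions are:

- $n\lambda^7\to\infty$ for weak consistency at a point;
- $n\lambda^7/\log\log(n)\to\infty$ for strong consistency at a point, when $n\lambda_n^7$ is nondecreasing;
- $n\lambda^7/\log(1/\lambda)\to\infty$ for weak consistency uniformly on a compact interval.

By (1.4), the factor $1/\lambda$ between $\min(V,A^2)$ and $W$ in this example is the largest possible.

For the three classical models, the orders of $W$ agree with the variances in the known central limit theorems. The table also shows that, for Cauchy and normal errors, pointwise and locally uniform consistency hold under the same conditions.

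Condition (S) cannot be omitted from the necessity statements. Take $\phi_K(t)=(1-|t|)^+$ and the skewed stable error with

$$\phi_h(t)=\exp\{-|t|-(2i/\pi)t\log|t|\}.$$

As in the Cauchy case, $V\asymp W\asymp A^2$. The substitution $t=\lambda^{-1}-\tau$ and dominated convergence give

$$|L_\lambda(s)|/A\le\Big|\int_0^\infty\tau e^{-\tau}\exp\big(-i\tau[s+(2/\pi)\{1+\log(1/\lambda)\}]\big)d\tau\Big|+o(1).$$

The right side tends to zero for each $s$. Choose $\lambda_n$ so that $A^2(\lambda_n)=n$. Then $\psi_n\le1$ and $\psi_n\to0$ pointwise, so (2.1) holds. By Theorem 2.1 the estimator is consistent for every continuous bounded $g$, although both (1.1) and (2.5) fail.

Thus without (S), Theorem 2.1 remains exact, while the criteria of Sections 3 and 4 are proved only to be sufficient.

## APPENDIX

We record the known inequalities used above. The constants $C$ here are universal. In (A.1) and (A.2), the $Y_j$ are independent and identically distributed with mean zero, variance $\sigma^2$, and $|Y_j|\le b$.

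**(A.1)** *Bernstein's maximal inequality.* For $u>0$,

$$P\Big\{\max_{n\le N}\Big|\sum_{j\le n}Y_j\Big|>(2N\sigma^2u)^{1/2}+bu\Big\}\le2e^{-u}.$$

**(A.2)** *Kolmogorov's lower bound* (Ledoux and Talagrand, 1991, Lemma 8.1). Put $B^2=N\sigma^2$. For each $\gamma>0$ there are $C_\gamma,c_\gamma>0$ such that, if $t\ge C_\gamma B$ and $tb\le c_\gamma B^2$, then

$$P\Big(\sum_{j\le N}Y_j>t\Big)\ge\exp\{-(1+\gamma)t^2/(2B^2)\}.$$

**(A.3)** *Chaining* (Talagrand, 2014, Theorems 2.2.23 and 2.4.1, with the entropy bound for $\gamma_1$). Let $G$ be a centered Gaussian process on a set $T$, and put $d_2^2(s,t)=E(G_s-G_t)^2$. Let $d_1$ be a pseudometric on $T$ with covering numbers $\mathcal N(\epsilon)$. If a separable centered process $S$ satisfies

$$P\{|S_s-S_t|>d_2(s,t)u^{1/2}+d_1(s,t)u\}\le2e^{-u}\quad\text{for all }u>0,$$

then

$$E\sup_{s,t}|S_s-S_t|\le C\Big\{E\sup_tG_t+\int_0^\infty\log\mathcal N(\epsilon)\,d\epsilon\Big\}.$$

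**(A.4)** *Talagrand's inequality* (Massart, 2000), combined with the maximal inequality of Montgomery-Smith (1993). Let $Z_n=\sup_v|\sum_{j\le n}v(X_j)|$, where $v$ ranges over a class that is separable in the supremum norm and satisfies $Ev(X)=0$, $Ev^2(X)\le\sigma^2$ and $|v|\le b$. For $u>0$,

$$P\Big[\max_{n\le N}Z_n>C\{EZ_N+(N\sigma^2u)^{1/2}+bu\}\Big]\le9e^{-u}.$$

**(A.5)** *Symmetrization, contraction and comparison* (Ledoux and Talagrand, 1991, Lemma 6.3, Theorem 4.4 and Lemma 4.6). For independent centered random vectors $Y_k$ and independent random signs $\varepsilon_k$,

$$E\Big\|\sum\varepsilon_kY_k\Big\|\le2E\Big\|\sum Y_k\Big\|.$$

Let $(\eta_k)$ and $(\zeta_k)$ each be a sequence of independent symmetric real variables, and let $v_k$ be fixed vectors. Multiplying the terms by real numbers of modulus at most one does not increase $E\|\sum\eta_kv_k\|$. If $P(|\eta_k|>t)\le DP(|\zeta_k|>t)$ for all $k$ and $t>0$, where $D\ge1$, then

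$$E\Big\|\sum\eta_kv_k\Big\|\le D\,E\Big\|\sum\zeta_kv_k\Big\|.$$

**(A.6)** *Hoffmann-Jørgensen's inequality* (Ledoux and Talagrand, 1991, Proposition 6.8, applied after symmetrization). Consider the row sums of a triangular array of independent centered random vectors, whose entries in row $n$ have norm at most $b_n\to0$. If the norms of the row sums tend to zero in probability, then they tend to zero in mean.
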